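# Variable Selection in Finite Mixture of Regression Models With Rare Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle properties for variable selection in finite mixture of regression (FMR) models have been established for mixing proportions that stay away from zero. We allow the proportions to vanish, the order to be unknown but bounded, and the number $P$ of covariates to exceed the sample size $n$. We treat normal, Poisson, and binomial components, the last with enough trials for identifiability. The component parameters are bounded and separated, and the covariates are sub-Gaussian and conditionally log-concave. The effective sample size of component $k$ is shown to be $N_k=nE(w_k^2)$, where $w_k$ is the posterior probability of membership. Let $P\to\infty$ and let $D$ be a known bound on the number of nonzero coefficients. Suppose that every $N_k$ exceeds $D^2\log^2(nP)$, and that the nonzero coefficients exceed $(\log P/N_k)^{1/2}$, by specified subpolynomial factors. Then the global maximizer of a penalized likelihood selects the order and the variables correctly and is asymptotically normal. The condition on the coefficients is necessary up to such a factor, and a component with $N_k\to0$ cannot be detected. For normal covariates we compute $N_k$, and find that proportions far below $n^{-1/2}$ can be admissible.

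**KEY WORDS:** Effective sample size; Fisher information; Mixture model; Oracle property; SCAD; Vanishing mixing proportion.

## 1. INTRODUCTION

A finite mixture of regression (FMR) model describes a population made up of unobserved groups, each with its own regression. The group of most interest is often small, such as the patients who respond atypically to a treatment. It is then natural to ask how small a group can be if its relevant covariates are still to be identified.

Khalili and Chen (2007) adapted the penalized likelihood of Fan and Li (2001) to FMR models. Their Theorem 2 shows that a root-$n$ consistent local maximizer is sparse and asymptotically normal. The true parameter and the dimension are fixed, and the order is known or estimated separately. Their penalty on component $k$ is weighted by its proportion $\pi_k$, on the view that the component carries a share $\pi_k$ of the sample. In their simulations, selection deteriorates in a component with proportion .1, a phenomenon outside the scope of the theorem.

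Later work has relaxed the assumptions on dimension and order. Khalili and Lin (2013) let the number of parameters diverge. Städler, Bühlmann, and van de Geer (2010) proved high-dimensional oracle inequalities for normal components. Zhang, Ma, Cai, and Li (2020) and Wang, Zhang, and Mai (2024) analyzed penalized EM algorithms in high dimensions. Khalili, Liu, Nguyen, and Ho (2026) proved selection consistency for a global maximizer with overspecified order in fixed dimension. In all of these, the true proportions are bounded away from zero.

Vanishing proportions have been studied for other purposes. Gadat, Kahn, Marteau, and Maugis-Rabusseau (2020) and Yan, Nguyen, Le, Akbarian, and Ho (2025) estimate a single contaminating component when the main component is known. For a well-separated contaminant their worst-case rate is $(n\pi^2)^{-1/2}$ up to logarithms, which is informative only when $\pi\gg n^{-1/2}$. Le, Nguyen, Pham, Rinaldo, and Ho (2026) allow small proportions in transport bounds for the mixing measure. The theory of sparse mixture detection reaches below $n^{-1/2}$ (Cai, Jeng, and Jin 2011; Cai and Wu 2014; Kotekal 2021), but it concerns testing for the presence of a component.

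In this article we prove an oracle property that allows any of the smaller proportions to vanish, at different rates, with all parameters unknown. The result applies to the global maximizer, includes selection of the order, and permits $P\gg n$. It covers normal, Poisson, and binomial FMR models with bounded, separated parameters and with the covariate distributions described in Section 4. The conditions are expressed through one number $N_k$ for each component, and lower bounds show that this number is the right one. In a two-component normal model with normal covariates and $D$, $\log P=n^{o(1)}$, the oracle property extends to the exponent of $\pi$ at which the rare component ceases to be detectable. To our knowledge, these are the first oracle results for FMR models with vanishing proportions.

Sections 2 and 3 define the models and the estimator. Section 4 contains the oracle property and the lower bounds, and Section 5 evaluates $N_k$. Section 6 concludes. Regularity conditions and proofs are in the Appendix.

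## 2. FINITE MIXTURE OF REGRESSION MODELS

Fix an upper bound $K_*$ on the order. Let $\varphi(y;\theta,\sigma)$ be one of the following densities with respect to Lebesgue or counting measure $\nu$:

- normal, with mean $\theta$ and standard deviation $\sigma$;
- Poisson, with mean $e^\theta$;
- binomial, with log-odds $\theta$ and a fixed number $m\ge 2K_*-1$ of trials.

In the last two cases, all terms involving $\sigma$ are omitted.

*Definition 1.* The FMR model with parameter $\Psi=(\bar\pi_k,\bar\beta_k,\bar\sigma_k)_{k\le\bar K}$ gives the response, conditionally on $x\in\mathbb R^P$, the density
$$f_\Psi(y\mid x)=\sum_{k=1}^{\bar K}\bar\pi_k\,\varphi(y;x^\top\bar\beta_k,\bar\sigma_k).$$
The space $\Omega_n$ consists of those $\Psi$ with $\bar K\le K_*$, $\bar\pi_k\ge0$, $\sum_k\bar\pi_k=1$, $\|\bar\beta_k\|\le B$, $0<\sigma_-\le\bar\sigma_k\le\sigma_+$, and at most $D\ge1$ nonzero coefficients in total.

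We observe $n$ independent copies of $(x,Y)$. The true parameter is $\Psi_0=(\pi_k,\beta_k,\sigma_k)_{k\le K}$, and it has $s$ nonzero coefficients. The quantities $P$, $D$, $\Psi_0$, and the law of $x$ may depend on $n$. Write $f_0=f_{\Psi_0}$ and $\varphi_k=\varphi(y;x^\top\beta_k,\sigma_k)$.

*Definition 2.* Let $w_k=\pi_k\varphi_k/f_0$ and $\rho_k=E(w_k^2)$. The *effective sample size* of component $k$ is $N_k=n\rho_k$.

Since $Ew_k=\pi_k$ and $0\le w_k\le1$,
$$n\pi_k^2\le N_k\le n\pi_k. \tag{1}$$
An equivalent overlap integral appears in the classical formula for the information about a mixing proportion (Hill 1963).

Our bounds involve the slowly growing function
$$\ell(\pi)=2+\log(1/\pi)\quad\text{(normal)},\qquad \ell(\pi)=2\exp\{\sqrt{\log(1/\pi)}\}\quad\text{(Poisson, binomial)}.$$
Put $\ell_k=\ell(\pi_k)$ and $\ell_*=\ell(1/n)$. Every fixed power of $\ell_*$ is $n^{o(1)}$, and $\ell_k$ is bounded when $\pi_k$ is bounded away from zero.

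## 3. THE METHOD FOR VARIABLE SELECTION

Let $l_n(\Psi)=\sum_i\log f_\Psi(y_i\mid x_i)$. For a tuning parameter $\gamma_n$, put
$$H=D\{\gamma_n^2+\log(nP)\}.$$
The estimator $\hat\Psi$ is any global maximizer over $\Omega_n$ of
$$\tilde l_n(\Psi)=l_n(\Psi)-\sum_{k=1}^{\bar K}\sum_{j=1}^P p_n(\bar\beta_{kj})-\bar K H\log n. \tag{2}$$
The last term selects the order. The function $p_n$ may be the SCAD or HARD penalty in the scaling of Khalili and Chen (2007), or $\gamma_n^21\{\beta\ne0\}$.

Unlike their penalty, (2) does not multiply $p_n$ by $\bar\pi_k$. The reason is that the likelihood gain from a spurious covariate is of order $\log P$ in rare and common components alike. One tuning parameter then serves for all components, and the $N_k$ need not be known.

## 4. ASYMPTOTIC PROPERTIES

Conditions A$_1$ and A$_2$ are stated in the Appendix. Condition A$_1$ requires the true component parameters to be separated and to lie inside their bounds. It places no lower bound on the proportions. Condition A$_2$ requires sub-Gaussian covariates that, apart from an optional intercept, follow a mixture of well-conditioned log-concave laws. Well-conditioned normal designs and uniform designs on cubes are examples.

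For a fixed $c_0\in(0,1)$, the conditions on the penalty are as follows.

**P$_0$.** The function $p_n$ is even, lower semicontinuous, and nondecreasing on $[0,\infty)$, with $p_n(0)=0$ and $p_n(\beta)\ge c_0\min(\gamma_n\sqrt n|\beta|,\gamma_n^2)$. For $\sqrt n|\beta|\ge\gamma_n/c_0$ it is constant and at most $\gamma_n^2/c_0$.

**P$_1$.** $\gamma_n\to\infty$ and $\gamma_n^2\ge C_1\log P$.

The three penalties named in Section 3 satisfy P$_0$. Constants $c,C,C_1$ depend only on $K_*,B,\sigma_\pm,m,c_0$, and $c,C$ may change from line to line.

For a direction $u=(u_k^\pi,u_k^\beta,u_k^\sigma)_{k\le K}$, define
$$|u|_k^2=(u_k^\pi/\pi_k)^2+\|u_k^\beta\|^2+(u_k^\sigma)^2 .$$
Let $S_u=\partial_u\log f_\Psi|_{\Psi_0}$ be the score and $I(u,v)=E(S_uS_v)$ the Fisher information. Let $h^2(\Psi)=E_x\int(\sqrt{f_\Psi}-\sqrt{f_0})^2d\nu$.

The first theorem shows that $\rho_k$ measures the information about every parameter of component $k$, even when all other parameters are unknown.

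**Theorem 1.** *Under* A$_1$ *and* A$_2$*, the following hold for every $k\le K$.*

*a. For every direction $u$,*
$$\ell_k^{-C}\rho_k|u|_k^2\le I(u,u)\le\sum_{l\le K}\ell_l^{C}\rho_l|u|_l^2 .$$

*b. For every $\Psi\in\Omega_n$, we have $h^2(\Psi)\ge\rho_k(d_k/\ell_k)^C$, where*
$$d_k=\min\Big\{1,\ \min_{l\le\bar K}\big(\|\bar\beta_l-\beta_k\|+|\bar\sigma_l-\sigma_k|\big)\Big\}.$$

Let $\mathcal T$ be the space of directions with $\sum_ku_k^\pi=0$ and with $u^\beta_{kj}=0$ whenever $\beta_{kj}=0$. Let $I_1$ be the restriction of $I$ to $\mathcal T$, which is the information in the reduced model. For a set $J$ of components, let $\Psi_0^{-J}$ be obtained by deleting them and renormalizing the remaining proportions. Our main result is the following.

**Theorem 2.** *There is a constant $C_1$ with the following property. Assume* A$_1$, A$_2$, P$_0$, P$_1$*, and, for every $k$,*

**S$_1$.** $N_k\ge H^2\ell_*^{C_1}$;

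**S$_2$.** $|\beta_{kj}|\ge\gamma_n\ell_k^{C_1}N_k^{-1/2}$ *whenever* $\beta_{kj}\neq0$.

*Then the following hold, after relabeling the fitted components.*

*a. Selection: With probability tending to 1, $\hat\Psi$ is unique up to labels, has order $K$, and has exactly the true zero coefficients. It maximizes $l_n$ over the members of $\Omega_n$ of order $K$ that have these zeros.*

*b. Asymptotic normality: For any deterministic sequence of nonzero linear functionals $a$ on $\mathcal T$,*
$$\frac{\sqrt n\;a(\hat\Psi-\Psi_0)}{(a^\top I_1^{-1}a)^{1/2}}\xrightarrow{d}N(0,1).$$
*The same holds with $I_1$ replaced by the restriction of $-n^{-1}l_n''(\hat\Psi)$ to $\mathcal T$. Moreover, $|\hat\Psi-\Psi_0|_k=O_p\{\ell_k^C\sqrt{(s+1)/N_k}\}$.*

*c. Suppose instead that $N_k\to0$ for $k$ in a set $J$, and that* S$_1$ *and* S$_2$ *hold for $k\notin J$. Then parts a and b hold for the model $\Psi_0^{-J}$.*

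For fixed $\Psi_0$ and $P$, the conditions hold whenever $\gamma_n\to\infty$ and $\gamma_n\le n^{1/4-\epsilon}$. For the present families and designs, we thus recover the SCAD and HARD conclusions of Khalili and Chen (2007), now for the global maximizer of (2) with unknown order. In general, Theorem 1 shows that a coefficient in component $k$ has standard error $N_k^{-1/2}$, up to a power of $\ell_k$.

The next theorem shows that no other method can do much better.

**Theorem 3.** *Assume* A$_1$ *and* A$_2$.

*a. If $N_k\to0$ for all $k\in J$, then the total variation distance between the laws of the sample under $\Psi_0$ and $\Psi_0^{-J}$ tends to 0.*

*b. Suppose that* S$_1$ *holds, that $s<D$, and that $\beta_k$ has $M\ge16$ zero entries. Let $\Psi_j$ be obtained by changing the $j$th of them to $b$, where*
$$0<b^2\le \ell_k^{-C}(\log M)/N_k$$
*for a suitable constant $C$. For large $n$, the effective sample sizes under each $\Psi_j$ are within constant factors of those under $\Psi_0$. Every rule for selecting the supports, up to labels, errs with probability at least $1/2$ under some $\Psi_j$.*

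When $\gamma_n^2\asymp\log P\asymp\log M$, condition S$_2$ is therefore necessary up to a power of $\ell_k$. For a component whose proportion does not vanish, it is necessary up to a constant, however rare the other components are allowed to be by S$_1$.

## 5. THE EFFECTIVE SAMPLE SIZE UNDER NORMAL COVARIATES

Suppose that $x\sim N(0,\Sigma)$, and that $K$, the $\sigma_k$, and the products $\beta_k^\top\Sigma\beta_l$ do not depend on $n$. Then $(x^\top\beta_l)_{l\le K}$ has the law of $(\zeta_l^\top\xi)_{l\le K}$ for fixed vectors $\zeta_l$ and $\xi\sim N(0,I_K)$.

**Theorem 4.** *In this setting, and under* A$_1$ *and* A$_2$*, the following hold.*

*a. For binomial components, $N_k\asymp n\pi_k^2$.*

*b. For Poisson components with $\beta_k\ne0$, $N_k=n\pi_k^{1+o(1)}$ as $\pi_k\to0$.*

*c. For normal components with $\pi_l=n^{-\alpha_l+o(1)}$, $N_k=n^{1-\kappa_k+o(1)}$. Here, with $e_l=(y-\zeta_l^\top\xi)/\sigma_l$,*
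$$\kappa_k=\min_{\xi,y}\Big\{\tfrac12\|\xi\|^2+2\alpha_k+e_k^2-\min_l\big(\alpha_l+\tfrac12e_l^2\big)\Big\}. \tag{3}$$

*d. For two normal components, put $\Delta^2=(\beta_2-\beta_1)^\top\Sigma(\beta_2-\beta_1)/\sigma_1^2$ and $\tau=\sigma_2/\sigma_1$. Let $\lambda$ be the larger root of $\lambda^2-(1+\Delta^2+\tau^2)\lambda+\tau^2=0$. As $\pi=\pi_2\to0$,*
$$N_2\asymp\begin{cases}n\pi^2,&\lambda<2,\\ n\pi^2\{\log(1/\pi)\}^{1/2},&\lambda=2,\\ n\pi^{\lambda/(\lambda-1)}\{\log(1/\pi)\}^{-1/2},&\lambda>2.\end{cases}$$

Both ends of (1) thus occur, up to subpolynomial factors. The share $n\pi_k$ has the correct exponent for Poisson components, but is too optimistic for rare binomial components and in the model of part d.

In part d, take $\pi=n^{-\alpha}$, let $D$ and $\gamma_n$ be $n^{o(1)}$, and put
$$\alpha^*=\max(1/2,\ 1-1/\lambda).$$
If $\alpha<\alpha^*$, then S$_1$ holds, and the rare component satisfies S$_2$ when its nonzero coefficients exceed $n^{-(1-\alpha/\alpha^*)/2+\epsilon}$. If $\alpha>\alpha^*$, the component is undetectable even with known parameters.

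The boundary $\alpha^*$ has the form found by Cai et al. (2011) for detecting a contaminant with inflated variance. What Theorem 2 adds is that exact selection and oracle inference are possible on the whole range $\alpha<\alpha^*$. With equal variances, $\alpha^*>1/2$ exactly when $\Delta^2>1/2$. For the coefficients of the two simulation models of Khalili and Chen (2007), with independent covariates, $\alpha^*$ is about .96 and .87.

## 6. CONCLUSION

For the three families considered here, variable selection in a component of an FMR model is governed by $nE(w_k^2)$. A single penalized likelihood attains the corresponding signal threshold in all components at once, up to subpolynomial factors.

Several restrictions remain. Khalili and Chen (2007) allow any regular family and design at a fixed parameter, whereas we need separated components from three families, and A$_2$ excludes dummy covariates. We have not determined the best powers of $\ell_k$. Components with $N_k$ between a constant and the bound in S$_1$ are not covered, and this gap is polynomial in $n$ when $D$ or $\log P$ is. Finally, the theory concerns the global maximizer, and we do not claim that an EM algorithm finds it.

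## APPENDIX: REGULARITY CONDITIONS AND PROOFS

**A$_1$.** $\Psi_0\in\Omega_n$, all $\pi_k>0$, $\|\beta_k\|\le B-c_0$, and $\sigma_-+c_0\le\sigma_k\le\sigma_+-c_0$. For $k\ne l$, $\|\beta_k-\beta_l\|+|\sigma_k-\sigma_l|\ge c_0$.

**A$_2$.** Either $x=\tilde x$ or $x=(1,\tilde x)$. For unit vectors $v$, $E\exp\{c_0(x^\top v)^2\}\le2$. There is a random element $U$ such that, given $U$, the vector $\tilde x$ has a log-concave density whose covariance matrix has eigenvalues in $[c_0,1/c_0]$.

We take $U$ to be conditionally independent of $Y$ given $x$. Since $\ell(\pi)\ge2$, constants can be absorbed into powers of $\ell$.

### Envelopes and Two Lemmas

Consider a list of boundedly many vectors $b$ of bounded norm, always including $\beta_1,\dots,\beta_K$. Put
$$R=2+|y|+\sum_b|x^\top b|\quad\text{(normal)},\qquad R=2+y+\sum_b e^{|x^\top b|}\quad\text{(otherwise)}.$$
We write $R_0$ when only the true vectors are listed. Two facts are used throughout.

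**E$_1$.** If $\theta$ is within distance 1 of the convex hull of the values $x^\top b$, and $\sigma\in[\sigma_-,\sigma_+]$, then the derivatives of $\log\varphi$ in $(\theta,\sigma)$ of orders one to three are bounded by $R^C$.

**E$_2$.** Under any FMR parameter obeying the bounds $K_*,B,\sigma_\pm$, all moments of $R$ are bounded. For each $j$ there is a $C$ such that $\Pr\{R>\ell(\pi)^C\}\le(\pi/e)^j$ for all $\pi\in(0,1]$.

The first fact follows from the formulas for $\varphi$. For the second, A$_2$ gives $|x^\top b|\le C\{\log(e/\pi)\}^{1/2}$ outside an event of the required probability. Given $x$, a normal response has Gaussian tails and a binomial response is bounded. A Poisson response with mean $\mu$ exceeds $2\mu+t$ with probability at most $e^{-t}$.

Splitting at $R=\ell_k^C$ and using $\rho_k\ge\pi_k^2$, we obtain, for each fixed $j$,
$$E(w_k^2R^j)\le\rho_k\ell_k^C. \tag{A.1}$$

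Let $Q_k$ be the probability measure with density $w_k^2/\rho_k$ relative to the true law. An event of true probability at most $\eta\pi_k^2$ has $Q_k$-probability at most $\eta$. The measure $Q_k$ may be concentrated far in the tails, but the first lemma shows that it does not concentrate near a hyperplane.

**Lemma 1.** *For each $\eta>0$ there is a $C$ such that $Q_k(|x^\top v|<\ell_k^{-C}\|v\|)\le\eta$ for all $v$.*

*Proof.* Let $\|v\|=1$, let $\tilde v$ be the part of $v$ that multiplies $\tilde x$, and let $r=\ell_k^C$ with $C$ large.

If $\|\tilde v\|\le1/(4r)$, then the intercept entry of $v$ exceeds $1/2$ in absolute value. Hence $|x^\top v|<1/4$ forces $|\tilde x^\top\tilde v|>r\|\tilde v\|$, an event of true probability at most $\eta\pi_k^2$.

Otherwise, condition on $U$ and project $\tilde x$ onto the span of $\tilde v,\tilde\beta_1,\dots,\tilde\beta_K$. The projection is a well-conditioned affine image of an isotropic log-concave vector $W$ of dimension at most $K+1$. Its density $g$ satisfies $g\le C$ everywhere and $g\ge c$ on the ball of radius $1/9$ (Lovász and Vempala 2007, thm. 5.14). We can write $x^\top v=v_0+v_1^\top W$ with $\|v_1\|\ge c/r$. By A$_2$ and E$_2$, the event $\{\|W\|>r\}\cup\{R_0>r\}$ has unconditional $Q_k$-probability at most $\eta/2$.

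Given $U$, the $Q_k$-density of $(W,y)$ is proportional to $g(W)(\pi_k\varphi_k)^2/f_0$. Let
$$\mathcal S=\{(W,y):\|W\|\le r,\ R_0\le r,\ |x^\top v|\le t\}.$$
For $\|a\|\le1/9$, define $T_a(W,y)=((1-\epsilon)W+\epsilon a,\,y)$ with $\epsilon=r^{-C}$. By E$_1$, on $\mathcal S$ this map changes each $\varphi_l$ by a factor in $[1/2,2]$. Log-concavity gives
$$g((1-\epsilon)W+\epsilon a)\ge g(W)^{1-\epsilon}g(a)^\epsilon\ge c\,g(W),$$
and the Jacobian is bounded below. Thus $Q_k(T_a\mathcal S\mid U)\ge c\,Q_k(\mathcal S\mid U)$.

On $T_a\mathcal S$, the value $x^\top v$ lies within $t$ of $\epsilon(v_0+v_1^\top a)$. Moving $a$ along $v_1$ therefore produces at least $c\epsilon/(rt)$ disjoint sets $T_a\mathcal S$. It follows that $Q_k(\mathcal S\mid U)\le Crt/\epsilon$. This is at most $\eta/2$ when $t$ is a sufficiently large negative power of $\ell_k$. ∎

The second lemma isolates one component of a signed mixture from its values near a single response. It uses annihilating operators, as in Prony's method, and is in the spirit of Turán-type inequalities for exponential sums (Nazarov 1994).

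For $r\ge2$, define a *window* at $y$ as follows. In the normal case, $y'=y+\omega t$, where $t$ is uniform on $[0,1]$ and $\omega=r^{-C}$. In the other cases, $y'=y_0+t$, where $t$ is uniform on $\{0,\dots,2K_*-1\}$, with $y_0=y$ (Poisson) or $y_0=0$ (binomial). Write $\operatorname{av}$ for the average over $t$. For $g\ge0$,
$$\int\operatorname{av}g(y')\,d\nu(y)\le C\int g\,d\nu. \tag{A.2}$$

**Lemma 2.** *Fix $(x,y)$ with $R\le r$. Let $\phi_l=\varphi(\cdot;\theta_l,\sigma_l')$, $0\le l\le q$, where each $\theta_l$ is one of the listed values $x^\top b$ and $\sigma'_l\in[\sigma_-,\sigma_+]$. Suppose that $|\theta_0-\theta_l|+|\sigma'_0-\sigma'_l|\ge\delta$ for $l\ge1$, with $0<\delta\le1$. Let*
$$F=\sum_{l=0}^q(a_l+b_l\partial_\theta+b_l'\partial_\sigma)\phi_l,$$
*where either $q<K_*$, or $q<2K_*$ and all $b_l=b_l'=0$. Then $r^{-C}\le\phi_l(y')/\phi_l(y)\le r^C$ on the window, and*
$$\operatorname{av}F(y')^2\ge(\delta/r)^C\,(a_0^2+b_0^2+b_0'^2)\,\phi_0(y)^2 .$$

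*Proof.* For a polynomial $p$, let $\|p\|$ be its largest absolute coefficient.

*Normal case.* We have $\phi_l(y+\omega t)=\phi_l(y)e^{g_l(t)}$, where
$$g_l(t)=-\{(y-\theta_l)\omega t+\omega^2t^2/2\}/\sigma_l'^2 .$$
The choice of $\omega$ ensures $\|g_l\|\le1$, which proves the first assertion. Comparing first the quadratic and then the linear coefficients gives $\|g_0-g_l\|\ge\delta':=\delta r^{-C}$. Also,
$$F(y+\omega t)=\sum_lp_l(t)e^{g_l(t)},\qquad \deg p_l\le2,\qquad \|p_0\|\ge r^{-C}\phi_0(y)\|(a_0,b_0,b_0')\|.$$
The last bound follows by solving for $b_0',b_0,a_0$ in turn from the coefficients of $p_0$.

The operator $\mathcal D_l=d/dt-g_l'$ sends $pe^{g_j}$ to $\{p'+(g_j-g_l)'p\}e^{g_j}$. It lowers the degree of $p$ if $j=l$, and raises it by at most one otherwise. Hence $\mathcal L=\cdots\mathcal D_3^{12}\mathcal D_2^{6}\mathcal D_1^3$, which has bounded order and bounded coefficients, annihilates all terms with $l\ge1$. It sends $p_0e^{g_0}$ to $p_*e^{g_0}$ for some polynomial $p_*$.

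To bound $p_*$ from below, consider $\mathcal Mp=p'+(a+bt)p$ on polynomials of degree at most $d$, where $\delta'\le\max(|a|,|b|)\le4$. Solving for the coefficients of $p$ from the top down gives
$$\|\mathcal Mp\|\ge c|b|^{d+1}\|p\|,\qquad \|p'+ap\|\ge c|a|^{d+1}\|p\|.$$
Use the first bound if $|b|\ge c\delta'^{\,d+1}/2$. Otherwise $|a|\ge\delta'$, and we use the second bound, treating $btp$ as a perturbation. In both cases $\|\mathcal Mp\|\ge c\delta'^{\,C}\|p\|$. Iterating, $\|p_*\|\ge c\delta'^{\,C}\|p_0\|$.

Let $\chi\ge0$ be a fixed nonzero smooth function with compact support in $(0,1)$. Integration by parts, with $\mathcal L^*$ the formal adjoint, gives
$$c\|p_*\|^2\le\int_0^1\chi p_*^2e^{g_0}dt=\int_0^1F(y+\omega t)\,\mathcal L^*(\chi p_*)\,dt\le C\|p_*\|(\operatorname{av}F^2)^{1/2}.$$
The second assertion follows.

*Discrete cases.* Here $\phi_l(y')=\phi_l(y)\,k(y,y')\,e^{(y'-y)\theta_l}$, where $k(y,y')\in[r^{-C},r^C]$ does not depend on $l$. This gives the first assertion. Since $\partial_\theta\log\phi_l(y')$ is $y'$ minus the mean,
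$$F(y')/k(y,y')=\sum_lp_l(t)z_l^t,\qquad z_l=e^{\theta_l}\in[1/r,r].$$
The $p_l$ have degree less than $j$, where $j=1$ if all $b_l=0$ and $j=2$ otherwise. Furthermore, $\|p_0\|\ge r^{-C}\phi_0(y)\|(a_0,b_0)\|$ and $|z_0-z_l|\ge\delta/r$.

Let $T$ be the shift $t\mapsto t+1$. The operator $\prod_{l\ge1}(T-z_l)^j$ annihilates the terms with $l\ge1$ and sends $p_0z_0^t$ to $p_*z_0^t$. The map $p_0\mapsto p_*$ is triangular, with diagonal $\prod_{l\ge1}(z_0-z_l)^j$ and entries at most $r^C$. Thus $\|p_*\|\ge(\delta/r)^C\|p_0\|$. The values $p_*(0),\dots,p_*(j-1)$ determine $p_*$. They are combinations, with coefficients at most $r^C$, of the values of $F$ at $t<j(q+1)\le2K_*$. This proves the second assertion. ∎

### Proof of Theorem 1

We have
$$S_u=\sum_lw_l\{u_l^\pi/\pi_l+(x^\top u_l^\beta)\,\partial_\theta\log\varphi_l+u_l^\sigma\,\partial_\sigma\log\varphi_l\}.$$
List the unit vectors along the $u_l^\beta$ in $R$. The upper bound in part a then follows from E$_1$ and (A.1).

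For the lower bound, Lemma 1 and E$_2$ provide $r=\ell_k^C$ and an event $G$ with $Q_k(G)\ge1/2$. On $G$, we have $R\le r$, and $|x^\top v|\ge\|v\|/r$ for $v=u_k^\beta$ and for each $v=\beta_k-\beta_l$. Apply Lemma 2 to $F=f_0S_u$, with component $k$ in the role of $\phi_0$ and $\delta=c_0/r$. On $G$,
$$\operatorname{av}(f_0S_u^2)(y')\ge r^{-C}\frac{\operatorname{av}F(y')^2}{f_0(y)}\ge r^{-C}|u|_k^2\,w_k^2(y)f_0(y).$$
Integrating over $G$ and using (A.2) gives $I(u,u)\ge r^{-C}|u|_k^2\rho_k$.

For part b, we may assume $d_k>0$. Add the $\bar\beta_l$ to the list, and define $G$ using the vectors $\beta_k-\beta_l$ and $\beta_k-\bar\beta_l$. Lemma 2, applied to $F=f_\Psi-f_0$ with $\delta=c_0d_k/r$, gives
$$\operatorname{av}F^2\ge(d_k/r)^C(\pi_k\varphi_k(y))^2\quad\text{on }G.$$
Choose $C'$ so large that $f_\Psi(y)>r^{C'}f_0(y)$ implies $f_\Psi\ge4f_0$ throughout the window. In that case, $(\sqrt{f_\Psi}-\sqrt{f_0})^2\ge r^{-C}f_0(y)$ on the window. In the opposite case, $(\sqrt{f_\Psi}-\sqrt{f_0})^2\ge r^{-C}F^2/f_0(y)$ on the window. Either way,
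$$\operatorname{av}(\sqrt{f_\Psi}-\sqrt{f_0})^2\ge(d_k/r)^Cw_k^2(y)f_0(y)\quad\text{on }G.$$
Integration completes the proof. ∎

### Proof of Theorem 2

Put $N=\min_kN_k$ and $\rho=N/n$. By S$_1$, $\pi_k\ge\rho\ge1/n$, $\ell_k\le\ell_*$, and $H\le\sqrt n$. The letter $L$ denotes a power $\ell_*^C$ that may change from line to line. Its exponent never depends on $C_1$, which is chosen last. Define
$$\|u\|_I^2=I(u,u),\qquad \|u\|_*=\max_k\sqrt{\rho_k}\,|u|_k .$$
By Theorem 1, these norms agree up to a factor $L$. Note also that $\sum_kw_k|u|_k$ has $L^2$ norm at most $K\|u\|_*$.

By E$_2$, we can choose $L$ so that any given quantity bounded by $n^CR^C$ has expectation $O(n^{-10})$ on $\{R>L\}$. We call such terms *negligible*. We work on the event $\mathcal E$, whose probability tends to 1, that for all $i,j$,
$$R_0(x_i,y_i)\le L,\qquad |x_{ij}|\le C\sqrt{\log(nP)},\qquad f_0(y_i\mid x_i)\ge n^{-3}.$$
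The last requirement uses $\Pr(|Y|\le n,\ f_0<n^{-3})\le(2n+1)n^{-3}$.

We need one concentration bound. Suppose that $EX^2\le v$, $Ee^{|X|/b}\le2$, and $b^2\le n^2v$. Splitting at $|X|=4b\log n$ gives $E|X|^j\le Cj!\,v(Cb\log n)^{j-2}$ for $j\ge2$. Bernstein's inequality under this moment condition (Boucheron, Lugosi, and Massart 2013, thm. 2.10) gives, for independent copies,
$$\Pr\Big\{\Big|\sum_{i\le n}(X_i-EX)\Big|>C(\sqrt{nvt}+bt\log n)\Big\}\le2e^{-t}. \tag{A.3}$$

*Step 1: A global likelihood bound.* With probability tending to 1,
$$l_n(\Psi)-l_n(\Psi_0)\le CH-c\,nh^2(\Psi)\quad\text{for all }\Psi\in\Omega_n. \tag{A.4}$$
The argument is standard (Wong and Shen 1995; van de Geer 2000). Shen, Pan, and Zhu (2012) used bounds of this kind for variable selection.

Let $g_\Psi=(f_\Psi+f_0)/2$ and $Z_\Psi=\sum_i\log(g_\Psi/f_0)(y_i\mid x_i)$. Then $l_n(\Psi)-l_n(\Psi_0)\le2Z_\Psi$, and the squared Hellinger distance from $g_\Psi$ to $f_0$ is at least $h^2(\Psi)/16$. Thus $Ee^{Z_\Psi/2}\le e^{-nh^2(\Psi)/32}$, and
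$$\Pr\{Z_\Psi>t-nh^2(\Psi)/16\}\le e^{-t/2}.$$
Take $t=CH$ and a union bound over $n^{-C}$-nets for all orders and zero patterns. These have $e^{O(H)}$ points in total.

To pass from the nets to $\Omega_n$, note that $\varphi$, $|\partial_\theta\varphi|$, and $|\partial_\sigma\varphi|$ are at most $C(1+|y|)$ for all $\theta$. In the Poisson case this follows from $\partial_\theta\varphi(y)=y\varphi(y)-(y+1)\varphi(y+1)$. Hence on $\mathcal E$, $Z_\Psi$ is Lipschitz on each pattern, with a constant polynomial in $n$. By E$_1$ and E$_2$, the $L^1$ distance between two mixtures, and hence their squared Hellinger distance, is at most $C$ times the distance between their parameters. This proves (A.4).

*Step 2: Localization.* A maximizer exists by compactness and semicontinuity. Let $\hat\Psi$ be one, of order $\hat K$. The coefficient penalty at $\Psi_0$ is at most $CH$, so (A.4) yields
$$c\,nh^2(\hat\Psi)+(\hat K-K)H\log n\le CH.$$
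Thus $\hat K\le K$ and $nh^2(\hat\Psi)\le LH$. By Theorem 1(b) and S$_1$, $d=\max_kd_k$ is smaller than any prescribed negative power of $\ell_*$ once $C_1$ is large. The separation in A$_1$ then forces $\hat K=K$, and we label the fitted components so that the $k$th is within $d$ of the $k$th true one.

We next sharpen this bound, treating $\hat\Psi$ as a fixed parameter. Put
$$u_k=\Big(\hat\pi_k-\pi_k,\ \frac{\hat\pi_k}{\pi_k}(\hat\beta_k-\beta_k),\ \frac{\hat\pi_k}{\pi_k}(\hat\sigma_k-\sigma_k)\Big),\qquad z=\frac{f_{\hat\Psi}}{f_0}-1 .$$
List in $R$ the $\hat\beta_k$ and the unit vectors along $\hat\beta_k-\beta_k$. On $T=\{R\le L\}$, Taylor expansion of each component density gives
$$|z-S_u|\le Ld\sum_kw_k|u|_k,\qquad |z|\le L\max_k|u|_k .$$
The contribution of $T^c$ to $ES_u^2/\|u\|_*^2$ is negligible. Since $d$ is small, Theorem 1(a) implies $E(z^21_T)\ge\|u\|_*^2/L$.

Let $t=\min(1,1/\max_k|u|_k)$. On $T$,
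$$(\sqrt{1+z}-1)^2\ge(\sqrt{1+tz}-1)^2\ge t^2z^2/L,$$
so $t^2\|u\|_*^2\le Lh^2(\hat\Psi)\le LH/n$. If $t<1$, the left side is at least $\rho$, contradicting S$_1$. Hence $\|u\|_*^2\le LH/n$. In particular, $\hat\pi_k/\pi_k\ge1/2$, and therefore $\|\hat\Psi-\Psi_0\|_*\le2\|u\|_*$.

Let $\mathcal V$ be the set of directions with $\sum_ku_k^\pi=0$ and at most $2D$ nonzero coefficient entries. We have shown that, with probability tending to 1, every maximizer lies after relabeling in
$$\mathcal N=\{\Psi_0+u:\ u\in\mathcal V,\ \|u\|_*^2\le L_1H/n\},$$
for a fixed power $L_1$ of $\ell_*$. Enlarge $L_1$ so that $\mathcal N$ contains all $\Psi_0+u$ with $u\in\mathcal V$ and $n\|u\|_I^2\le H$.

Put $\varepsilon=(L_1H/N)^{1/2}$, which bounds every $|\Psi-\Psi_0|_k$ on $\mathcal N$. By S$_1$, $\varepsilon\sqrt H$ is smaller than any prescribed negative power of $\ell_*$.

*Step 3: The Hessian.* We show that, with probability tending to 1,
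$$|n^{-1}l_n''(\Psi)[u,v]+I(u,v)|\le L\varepsilon\|u\|_I\|v\|_I\quad\text{for all }\Psi\in\mathcal N,\ u,v\in\mathcal V. \tag{A.5}$$
It suffices to bound the left side by $L\varepsilon$ when $\|u\|_*=\|v\|_*=1$. In that case $|u|_k,|v|_k\le\rho^{-1/2}$.

Fix $\Psi,u,v$, and write
$$X=\partial_u\partial_v\log f_\Psi=Y_2-\bar S_u\bar S_v,\qquad Y_2=\partial_u\partial_vf_\Psi/f_\Psi,$$
where $\bar S_u$ is the score at $\Psi$. Let $\bar w_k$ be the posterior probabilities at $\Psi$, let $R_\Psi$ list the $\beta_k$ and $\bar\beta_k$, and put $M_k(u)=|u|_k+|x^\top u_k^\beta|$. By E$_1$,
$$|\bar S_u|\le R_\Psi^C\sum_k\bar w_kM_k(u),\qquad |Y_2|\le R_\Psi^C\sum_k\bar w_kM_k(u)M_k(v).$$
Each $M_k$ is sub-Gaussian with scale $C\rho^{-1/2}$. Therefore $X^\circ=X1\{R_\Psi\le L\}$ satisfies $Ee^{|X^\circ|/b}\le2$ with $b=L/\rho$.

To compute moments, also list in $R$ the unit vectors along $u_k^\beta$, $v_k^\beta$, and $\bar\beta_k-\beta_k$. The contributions of $\{R>L\}$ are negligible under both $\Psi_0$ and $\Psi$. On $\{R\le L\}$,
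$$\frac{\bar\pi_k\varphi(y;x^\top\bar\beta_k,\bar\sigma_k)}{\pi_k\varphi_k}=1+O(L|\Psi-\Psi_0|_k),$$
so $\bar w_k=w_k\{1+O(L\varepsilon)\}$. It follows that on this event
$$|\bar S_u-S_u|\le L\varepsilon\sum_kw_k|u|_k,\qquad |X|+|Y_2|\le L\rho^{-1/2}\sum_kw_k|u|_k,$$
$$|f_\Psi/f_0-1|\le L\sum_kw_k|\Psi-\Psi_0|_k .$$
These bounds give $EX^2\le L/\rho$ and $|E\bar S_u\bar S_v-I(u,v)|\le L\varepsilon$.

A direct bound on $E|Y_2|$ would involve $\pi_k$ instead of $\rho_k$ and would be too weak. We use instead that $Y_2$ has mean zero under $\Psi$. By the Cauchy–Schwarz inequality,
$$|EY_2|=|E\{Y_2(1-f_\Psi/f_0)\}|\le L\rho^{-1/2}\|\Psi-\Psi_0\|_*+O(n^{-10})\le L\varepsilon .$$
Thus $|EX^\circ+I(u,v)|\le L\varepsilon$. By (A.3) with $t=CH$, the sample mean of $X^\circ$ is within $L(\sqrt{H/N}+H/N)\le L\varepsilon$ of $EX^\circ$, except with probability $2e^{-CH}$.

Take a union bound over $n^{-C}$-nets of the triples $(\Psi,u,v)$, one for each choice of zero patterns. They have $e^{O(H)}$ points in total. On $\mathcal E$, for all $\Psi\in\mathcal N$,
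$$|x_i^\top(\bar\beta_k-\beta_k)|\le C\sqrt H\varepsilon\le1.$$
Hence $X=X^\circ$ at every observation. By E$_1$ and $\bar\pi_k\ge1/(2n)$, the left side of (A.5) is Lipschitz in $(\Psi,u,v)$ with a constant polynomial in $n$. This proves (A.5).

Similarly, apply (A.3) to $S_u1\{R_0\le L\}$ for a fixed $u\in\mathcal V$ with $\|u\|_I=1$. This variable has negligible mean, and we may take $v=1$ and $b=L\rho^{-1/2}$. By S$_1$,
$$\Pr\big(\mathcal E,\ |l_n'(\Psi_0)[u]|>C\sqrt{nt}\big)\le2e^{-t},\qquad 1\le t\le H. \tag{A.6}$$

*Step 4: The oracle estimator.* By (A.5), $l_n$ is strictly concave on the convex set $\mathcal N\cap(\Psi_0+\mathcal T)$. Let $\Psi^*$ be its maximizer there. The squared norm of $l_n'(\Psi_0)$ as a functional on $(\mathcal T,\|\cdot\|_I)$ has expectation $n\dim\mathcal T\le n(s+2K)$. Taylor expansion and (A.5) therefore give
$$n\|\Psi^*-\Psi_0\|_I^2=O_p(s+1)=o_p(H). \tag{A.7}$$
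So, with probability tending to 1, $\Psi^*$ is a relative interior point and $l_n'(\Psi^*)$ vanishes on $\mathcal T$. Since $L\varepsilon\sqrt H\to0$, we also have, uniformly in $u\in\mathcal V$,
$$l_n'(\Psi^*)[u]=l_n'(\Psi_0)[u]-nI(u,\Psi^*-\Psi_0)+o_p(\sqrt n)\|u\|_I. \tag{A.8}$$

Let $t_n=\eta\gamma_n^2$, where $\eta\in(0,1)$ is a small constant fixed in Step 5. If $C_1\ge2/\eta$, then $Pe^{-t_n}\to0$ by P$_1$.

The coordinate functional $v\mapsto v^\beta_{kj}$ on $\mathcal T$ equals $I(u,\cdot)$ for some $u\in\mathcal T$. By Theorem 1(a), $\|u\|_I\le\ell_k^C\rho_k^{-1/2}$. Combining (A.6), (A.8), a union bound, and S$_2$, we find that with probability tending to 1, for all nonzero $\beta_{kj}$,
$$|\beta_{kj}^*-\beta_{kj}|\le\gamma_n\ell_k^CN_k^{-1/2}\le|\beta_{kj}|/4. \tag{A.9}$$

For a set $\mathcal A$ of $j\le D$ null coordinates, let $\mathcal T_{\mathcal A}$ be $\mathcal T$ enlarged by those coordinates. The $I$-orthogonal complement of $\mathcal T$ in $\mathcal T_{\mathcal A}$ has dimension $j$, so its unit sphere has a $1/2$-net of at most $5^j$ points. Apply (A.6) with $t=jt_n$ to all these nets. The total failure probability is at most $\sum_{j\ge1}2(5KPe^{-t_n})^j\to0$. On the orthogonal complement, the middle term of (A.8) vanishes, while on $\mathcal T$ the gradient at $\Psi^*$ vanishes. Hence, simultaneously for all such $\mathcal A$,
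$$|l_n'(\Psi^*)[u]|\le C\sqrt{n|\mathcal A|t_n}\,\|u\|_I,\qquad u\in\mathcal T_{\mathcal A}. \tag{A.10}$$

Finally, if $u$ has only coefficient entries, Jensen's inequality gives $S_u^2\le\sum_kw_k(x^\top u_k^\beta)^2(\partial_\theta\log\varphi_k)^2$. Thus $\|u\|_I\le C\|u\|$. In particular, by (A.10), every partial derivative of $l_n$ at $\Psi^*$ in a null coordinate is at most $C\sqrt{nt_n}$ in absolute value.

*Step 5: The maximizer equals the oracle estimator.* Put $u=\hat\Psi-\Psi^*$ and $z=\sqrt n\|u\|_I$. Define three sets of coordinates:

- $\mathcal A$, the null coordinates with $\sqrt n|\hat\beta_{kj}|>\gamma_n$;
- $\mathcal B$, the null coordinates with $0<\sqrt n|\hat\beta_{kj}|\le\gamma_n$;
- $\mathcal M$, the non-null coordinates with $\sqrt n|\hat\beta_{kj}|<\gamma_n/c_0$.

Let $u_{\mathcal B}$ be the part of $u$ on $\mathcal B$, and put $\Lambda=\gamma_n\sqrt n\|u_{\mathcal B}\|_1$. Then $n\|u_{\mathcal B}\|_I^2\le C\Lambda$. Applying (A.10) to $u-u_{\mathcal B}$, and the bound on partial derivatives to $u_{\mathcal B}$, we obtain
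$$l_n'(\Psi^*)[u]\le C\sqrt\eta\,\gamma_n\sqrt{|\mathcal A|}\,(z+\sqrt\Lambda)+C\sqrt\eta\,\Lambda\le z^2/8+C\sqrt\eta\,(\gamma_n^2|\mathcal A|+\Lambda).$$
The segment from $\Psi^*$ to $\hat\Psi$ lies in $\mathcal N$, so (A.5) gives $l_n(\hat\Psi)-l_n(\Psi^*)\le l_n'(\Psi^*)[u]-z^2/4$.

By S$_2$, every nonzero coefficient satisfies $|\beta_{kj}|\ge4\gamma_n/(c_0\sqrt n)$ when $C_1$ is large. By (A.9), the nonzero coefficients of $\Psi^*$ therefore lie where $p_n$ is constant. Condition P$_0$ shows that the penalty at $\hat\Psi$ minus that at $\Psi^*$ is at least
$$c_0(\gamma_n^2|\mathcal A|+\Lambda)-\gamma_n^2|\mathcal M|/c_0 .$$
On $\mathcal M$ we have $|u_{kj}^\beta|\ge|\beta_{kj}|/2$. Theorem 1(a) and S$_2$ then give
$$z^2\ge K^{-1}\sum_k\ell_k^{-C}N_k|u|_k^2\ge(4K)^{-1}2^{2C_1-C}\gamma_n^2|\mathcal M| .$$
Choose $\eta$ with $C\sqrt\eta\le c_0$, and then $C_1$ so large that $\gamma_n^2|\mathcal M|/c_0\le z^2/16$. Combining these bounds,
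$$0\le\tilde l_n(\hat\Psi)-\tilde l_n(\Psi^*)\le-z^2/16 .$$
Hence $\hat\Psi=\Psi^*$. Among parameters of order $K$ with the true zeros, $\Psi^*$ has the largest possible penalty. Since it maximizes $\tilde l_n$, it also maximizes $l_n$ over this set. This proves part a.

*Step 6: Parts b and c.* Write $a(\cdot)=(a^\top I_1^{-1}a)^{1/2}I(u,\cdot)$ with $u\in\mathcal T$ and $\|u\|_I=1$. By (A.8), the statistic in part b equals $n^{-1/2}\sum_iS_u(x_i,y_i)+o_p(1)$. The summands have mean 0 and variance 1, and $E|S_u|^3\le L\rho^{-1/2}=o(\sqrt n)$. Lyapunov's theorem gives the normal limit. The statement on the observed information follows from (A.5), and the rate follows from (A.7) and Theorem 1(a).

For part c, deleting the components in $J$ can only increase each remaining $\pi_k$ and each remaining $\rho_k=E_x\int(\pi_k\varphi_k)^2/f_0\,d\nu$. Thus $\Psi_0^{-J}$ satisfies the assumptions of parts a and b. Their conclusions carry over to data generated from $\Psi_0$ by Theorem 3(a), whose proof below is independent. ∎

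### Proof of Theorem 3

For part a, put $w_J=\sum_{k\in J}w_k$ and $\pi_J=Ew_J$. By (1), $\pi_J\to0$. The density under $\Psi_0^{-J}$ is $f_0(1-w_J)/(1-\pi_J)$. Since $\sqrt{1-w}\ge1-w/2-w^2/2$ on $[0,1]$, its Hellinger affinity with $f_0$ is at least
$$\frac{1-\pi_J/2-Ew_J^2/2}{\sqrt{1-\pi_J}}\ge1-C\sum_{k\in J}\rho_k=1-o(1/n).$$
The affinity between the two laws of the sample therefore tends to 1.

For part b, let $1+z$ be the ratio of the modified $k$th component density to $\varphi_k$. List the modified vector and the relevant coordinate vector in $R$. We have $b^2\le H/N\le\ell_*^{-C_1}$. Hence on $\{R\le L\}$, E$_1$ gives $|z|\le|b|R^C\le1/2$. On this event, the integrands defining each $\rho_l$ under $\Psi_j$ and $\Psi_0$ agree up to a constant factor. The complement is negligible under both laws, which proves the claim on the effective sample sizes.

The Kullback–Leibler divergence of $\Psi_j$ from $\Psi_0$ is $E\Phi(w_kz)$, where $\Phi(t)=(1+t)\log(1+t)-t$. On $\{R\le L\}$, use $\Phi(t)\le t^2$ and (A.1). On the complement, convexity gives
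$$\Phi(w_kz)\le w_k\Phi(z)\le w_k(1+z)R^C+1.$$
This contribution is negligible, because $w_k(1+z)f_0\le f_{\Psi_j}$. Thus the divergence for the whole sample is at most
$$b^2N_k\ell_k^{C'}+O(n^{-9})\le\tfrac14\log M,$$
provided that $C$ is large. The $\Psi_j$ have distinct unordered collections of supports. By Fano's inequality, the largest error probability is at least $1-(\tfrac14\log M+\log2)/\log M\ge1/2$. ∎

### Proof of Theorem 4

For part a, choose $l$ with $\pi_l\ge1/K$. Since $\varphi_l\ge(1+e^{|x^\top\beta_l|})^{-m}$,
$$\rho_k\le K\pi_k^2\,E_x\int\varphi_k^2/\varphi_l\,d\nu\le C\pi_k^2 .$$
The lower bound is in (1).

For the remaining parts, we use $\rho_k=\pi_kE_k(w_k)$, where $E_k$ denotes expectation under component $k$.

In part b, the $\zeta_l$ are distinct and $\zeta_k\ne0$. There is thus a fixed ball of values of $\xi$ on which $\zeta_k^\top\xi\ge1$ and $|(\zeta_k-\zeta_l)^\top\xi|\ge1$ for all $l\ne k$. Dilate this ball by $t\ge1$. The dilated ball has probability at least $e^{-Ct^2}$, and on it, with $\theta_l=\zeta_l^\top\xi$,
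$$\int\sqrt{\varphi_k\varphi_l}\,d\nu=\exp\{-(e^{\theta_k/2}-e^{\theta_l/2})^2/2\}\le\exp(-ce^t).$$
Taking $t=\log\log(1/\pi_k)+C$, we get, on the dilated ball,
$$E_k(1-w_k\mid\xi)\le\pi_k^{-1/2}\sum_{l\ne k}\int\sqrt{\varphi_k\varphi_l}\,d\nu\le1/2 .$$
Therefore $\pi_ke^{-Ct^2}/2\le\rho_k\le\pi_k$, which proves part b. In parts b and d the constants may depend on the fixed parameters.

In part c, $\rho_k$ is within a factor $K$ of $E_\xi\int\min_l\{(\pi_k\varphi_k)^2/(\pi_l\varphi_l)\}\,dy$. After rescaling $(\xi,y)$ by $\sqrt{\log n}$, the integrand is $n^{-G(\xi,y)+o(1)}$ uniformly, where $G$ is the function minimized in (3). It is continuous and at least $(\|\xi\|^2+e_k^2)/2$. Laplace's principle gives $\rho_k=n^{-\kappa_k+o(1)}$.

In part d, write $x^\top(\beta_2-\beta_1)/\sigma_1=\Delta\xi_1$ with $\xi_1$ standard normal. The pair $(\xi_1,(y-x^\top\beta_1)/\sigma_1)$ is standard bivariate normal under component 1. Under component 2 it is centered normal with covariance
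$$\begin{pmatrix}1&\Delta\\ \Delta&\Delta^2+\tau^2\end{pmatrix},$$
whose eigenvalues satisfy $\lambda'\le1\le\lambda$. Thus, under component 2,
$$\varphi_2/\varphi_1=\tau^{-1}\exp[\{(\lambda-1)V_1^2+(\lambda'-1)V_2^2\}/2]$$
for independent standard normal variables $V_1,V_2$. The factor involving $V_2$ is at most 1, and is bounded below with probability at least $1/2$. Since $w_2\asymp\min(1,\pi\varphi_2/\varphi_1)$,
$$\rho_2\asymp\pi E\min\{1,\pi e^{(\lambda-1)V_1^2/2}\}\asymp\pi^2\int_0^{v_0}e^{(\lambda-2)v^2/2}dv+\pi\Pr(|V_1|>v_0),$$
where $v_0^2=2\log(1/\pi)/(\lambda-1)$, interpreted as $\infty$ if $\lambda=1$. The right side has order $\pi^2$, $\pi^2v_0$, or $\pi^{\lambda/(\lambda-1)}/v_0$ according as $\lambda<2$, $\lambda=2$, or $\lambda>2$. ∎
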